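# THE EXPONENTIAL COST OF HASHING THE LAPLACIAN KERNEL AND THE ℓ₁ DISTANCE FROM RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary hashes for kernel machines are usually obtained by quantizing random projections. For the Laplacian kernel, the scheme of Jiménez, Elizalde and Raj leaves a constant bias. In this work, we show that no choice of projections and quantizer removes this bias cheaply. The smallest bias of a bit computed from $k$ projections is $\Theta(1/\log k)$, so accuracy $\varepsilon$ costs $\exp(\Theta(1/\varepsilon))$ projections. We then show that the obstruction extends far beyond bits. Any estimator of the $\ell_1$ distance that uses linear projections and satisfies the triangle inequality needs $2^{(1-o(1))/\varepsilon}$ of them, whereas the median estimator needs $O(\varepsilon^{-2})$. For distances in a long range $[1,R]$ and small failure probability, the optimal number is $R^{(1+o(1))/\varepsilon}$, and the Cauchy hash attains it. Finally, we determine the norms for which the exponential cost of hashing occurs.

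***Index Terms*—** Laplacian Kernel, Hash, Random Projections, Dimension Reduction, Lower Bounds

## 1. INTRODUCTION AND RELATED WORK

Hashing replaces a feature vector by a string of bits, so that a kernel or a distance can be estimated with XOR operations. Most schemes have two stages. A random matrix reduces the dimension, and a quantizer turns the result into bits [1, 3, 4, 5]. The number of projections does not depend on the input dimension, and the projections can be updated when vectors are added.

Jiménez, Elizalde and Raj [1] applied this design to the Laplacian kernel, with Cauchy projections and a square wave. Their hashes converge to a different function, which they call the Series kernel, and they bound the difference by $0.189$. Exact hashes for the Laplacian kernel exist [2, 6], but they work on the original coordinates. Gorodissky and Wagner [7] recently gave exact hashes for $\exp(-\|x-y\|_p)$ on bounded regions, with a number of projections that grows with the dimension. This leaves open whether a better matrix, or a quantizer that reads many projections jointly, can remove the bias.

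The same question arises for the $\ell_1$ distance itself. Indyk [9] estimates it within a factor $1+\varepsilon$ from $O(\varepsilon^{-2})$ Cauchy projections, using a median. This estimator is not a metric, whereas any comparison of hashes is [8]. Dimension reduction within $\ell_1$ is impossible in general [15], but it becomes possible on a bounded range of distances $[1,R]$ [10]. Bartal and Gottlieb [11] obtain it from stable projections followed by a sine, at a cost of the form $R^{O(1/\varepsilon)}$. Casey [12] uses few projections and a metric, but preserves only a strictly concave function of the distance. For oblivious *linear* maps into $\ell_1$, exponential bounds in the dimension of the embedded subspace are known [13, 14]. To our knowledge, no superpolynomial lower bound in $1/\varepsilon$ was known once the projections may be processed non-linearly.

In this paper, we answer both questions with matching upper and lower bounds. The lower bounds allow any distribution of matrices, any quantizer and any metric. The upper bounds are attained by the bits of [1].

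Section 2 states the results. Section 3 compares the resulting costs with those of other schemes, and Section 4 discusses their scope. Section 5 concludes. All proofs are in the Appendix.

## 2. METHODS

In this section we define the two models and state our guarantees. We fix the bandwidth so that the Laplacian kernel is $K(x,y)=e^{-\|x-y\|_1}$. The letters $c,C$ denote positive absolute constants, and logarithms are natural. Random functions are assumed to be jointly measurable in their randomness and their arguments.

### 2.1. Hashing from $k$ Projections

**Definition.** A *$k$-projection hash* on $\mathbb R^N$ is a random function $f(x)=q(Ax)$, where $A\in\mathbb R^{k\times N}$ and $q:\mathbb R^k\to\{-1,1\}$ have an arbitrary joint distribution. Its *bias* is

$$\sup_{x,y\in\mathbb R^N}\big|\mathbb E f(x)f(y)-K(x,y)\big|.$$

We write $\beta(k,N)$ for the infimum of the bias over all such hashes.

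This definition covers codes of any length, by selecting one of their bits at random. It also covers collision probabilities of hashes with countably many buckets, by giving each bucket an independent sign.

One bit of the scheme in [1] is $h(\langle a,x\rangle+U)$. Here $h(t)=2(\lfloor t\rfloor\bmod 2)-1$, the entries of $a$ are independent Cauchy$(\gamma)$ variables, and $U$ is uniform on $[0,2]$. We call it a *Cauchy bit*. By [1, Theorem 1], its correlation at $x$ and $y$ is $\Phi(\pi\gamma\|x-y\|_1)$, where

$$\Phi(s)=\frac8{\pi^2}\sum_{n\ge1\text{ odd}}\frac{e^{-ns}}{n^2}. \tag{1}$$

**Theorem 1.** *For $k\ge2$ and $N\ge Ck^3$,*

$$\frac{c}{\log k}\le\beta(k,N)\le\frac{C}{\log k}.$$

*The upper bound holds for every $N$. It is attained by the XOR of $k$ independent Cauchy bits with a suitable $\gamma$.*

Thus the bias in [1] can be reduced, but only logarithmically. No joint quantizer improves on XOR by more than a constant factor.

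### 2.2. Projections Compared by a Metric

We now drop the requirement that the output consist of bits, and keep only the triangle inequality.

**Definition.** A *metric sketch* is a random pair $(A,\rho)$, where $A\in\mathbb R^{k\times N}$ and $\rho$ is a pseudometric on $\mathbb R^k$. It is *$(\varepsilon,R,\delta)$-accurate* if every pair with $1\le\|x-y\|_1\le R$ satisfies

$$\|x-y\|_1\le\rho(Ax,Ay)\le(1+\varepsilon)\|x-y\|_1 \tag{2}$$

with probability at least $1-\delta$. We write $k^*(\varepsilon,R,\delta)$ for the least $k$ for which such a sketch exists for every $N$.

The pseudometric may depend on $A$ and need not be translation invariant. Hence the model includes a projection followed by any map into any metric space.

**Theorem 2.** *Let $0<\varepsilon\le1/10$, $R\ge2$ and $0<\delta<1$.*

*(a) The rescaled Hamming distance between strings of independent Cauchy bits gives*

$$k^*(\varepsilon,R,\delta)\le C\varepsilon^{-4}R^{1/\varepsilon+2}\log(2/\delta).$$

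*(b) Let $r\ge2$ be an integer with $r(1+2\varepsilon)\le R$ and $(r+1)\delta\le3/4$. If $N\ge C\varepsilon^{-4}r^{1+2/\varepsilon}$, every $(\varepsilon,R,\delta)$-accurate metric sketch satisfies*

$$k\log(100k)\ge c\,\varepsilon^2r^{1/\varepsilon-5}.$$

The two bounds have the same leading exponent $1/\varepsilon$. The lower bound follows from a statement about matrices alone. Every matrix with few rows maps some typical vectors onto a closed polygon, although one of these vectors is longer than all the others together.

**Proposition 1.** *Let $0<\varepsilon\le1/10$, let $r\ge2$ be an integer, and put $J=\lfloor1/\varepsilon\rfloor-2$. Suppose that*

$$k\log(100k)\le\frac{\varepsilon^2r^{1/\varepsilon-5}}{4\cdot10^9},\qquad N\ge C\varepsilon^{-4}r^{1+2/\varepsilon}.$$

*There are distributions $\mu_1,\dots,\mu_r,\nu$ on $\mathbb R^N$, with finite first moments, that have the following property. For every $A\in\mathbb R^{k\times N}$, one can couple $v_s\sim\mu_s$ and $w\sim\nu$ so that, with probability at least $0.9$,*

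$$\sum_{s=1}^rAv_s=Aw,\qquad \big|\|v_s\|_1-J\big|\le\varepsilon\ \text{ for all }s,\qquad\big|\|w\|_1-r(J+1)\big|\le\varepsilon. \tag{3}$$

The distributions are chosen before $A$, and only the coupling depends on it. Each $v_s$ has unit mass at each of $J$ scales. On most coordinates we let the $v_s$ coincide, so that adding them moves their mass one scale up. This creates a new coarsest scale and leaves a hole at the finest one. A matrix with few rows cannot detect the hole.

### 2.3. Other Norms

The kernel $e^{-\|x-y\|}$ on a separable Banach space is positive definite exactly when the space is isometric to a subspace of $L_1[0,1]$ [20]. Let $\mathcal X$ be a closed subspace of $L_1[0,1]$. We define $\beta_{\mathcal X}(k)$ as the supremum, over finite-dimensional subspaces of $\mathcal X$, of the least bias of a $k$-projection hash for this kernel.

**Theorem 3.** *If $\mathcal X$ is reflexive, then $\beta_{\mathcal X}(k)=O(k^{-\alpha})$ for some $\alpha>0$, with constants depending on $\mathcal X$. Otherwise, $\beta_{\mathcal X}(k)=\Theta(1/\log k)$.*

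The cost of accuracy $\varepsilon$ is therefore either polynomial or exponential in $1/\varepsilon$, with nothing in between. It is polynomial for every $\ell_p$ with $1<p\le2$.

## 3. RESULTS ON THE NUMBER OF PROJECTIONS

### 3.1. Kernel Approximation

Consider a code in $\{\pm1/\sqrt M\}^M$ computed from $k$ projections in total. Suppose that, for each pair of inputs, its inner product is within $\varepsilon$ of $K$ with probability at least $1-\varepsilon$. Its bias is then at most $3\varepsilon$. By Theorem 1, a guarantee in every dimension requires $k\ge e^{c/\varepsilon}$ for small $\varepsilon$, whatever the value of $M$.

Conversely, take $M=O(\varepsilon^{-2}\log(n/\delta))$ independent copies of the XOR hash. By Hoeffding's inequality, $e^{C/\varepsilon}\log(n/\delta)$ projections give accuracy $\varepsilon$ on all pairs among $n$ points, with probability $1-\delta$.

### 3.2. Distance Approximation

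Theorem 2 exhibits a threshold at $R=2$. Clip the median estimator of [9] to $[1,2]$ on distinct sketches. The result is a metric, because any symmetric assignment of distances in $[1,2]$ is one. On the other hand, Theorem 2 applies with $r=2$ as soon as $R=2+4\varepsilon$. Thus

$$k^*(\varepsilon,2,\tfrac14)=O(\varepsilon^{-2}),\qquad c\,\varepsilon^3\,2^{1/\varepsilon}\le k^*(\varepsilon,2+4\varepsilon,\tfrac14)\le C\varepsilon^{-4}\,2^{1/\varepsilon}.$$

For a long range, take $\delta=1/(2R)$ and $r=\lfloor R/(1+2\varepsilon)\rfloor$. As $\varepsilon\to0$ and $R\to\infty$, Theorem 2 gives $k^*=R^{(1+o(1))/\varepsilon}$. Table 1 compares this with two baselines.

| First stage | Comparison | Size of the sketch |
|---|---|---|
| Linear | Median, not a metric [9] | $O(\varepsilon^{-2}\log R)$ projections |
| Non-linear | Hamming distance | $O(\varepsilon^{-3}R\log R)$ bits |
| Linear | Best possible metric | $R^{(1+o(1))/\varepsilon}$ projections |

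**Table 1.** Cost of preserving $\ell_1$ distances in $[1,R]$ within $1+\varepsilon$, with failure probability $1/(2R)$.

The second row follows the idea of [10]. An exact hash for $e^{-\varepsilon\|x-y\|_1/R}$ changes sign at distance $t\le R$ with probability between $(1-\varepsilon/2)\,\varepsilon t/(2R)$ and $\varepsilon t/(2R)$. The Chernoff bound then gives the stated length.

## 4. DISCUSSION

Table 1 shows that a linear first stage is cheap, and so is a metric comparison. The exponential cost appears only when both are required, as they are in any scheme that quantizes projections and compares the bits by XOR.

Theorem 1 does not cover estimators that leave the hashing model. Randomly rounded Fourier features [24] are unbiased at distinct points, but at one bit their inner product at $x=y$ is $2$. The estimator of [25] keeps one argument unquantized. Our lower bounds also concern large input dimension and guarantees for arbitrary inputs. They do not predict classification accuracy on a given dataset, where the Series kernel can perform as well as the Laplacian [1].

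Several ingredients of the proofs have precedents. The reweighting in Appendix B is due to Cohen et al. [16]. Inequality (7) is a Poisson form of the standard reverse Poincaré inequality. Subadditivity of sign changes was used for Fourier tail bounds in [18]. Proposition 1 is in the spirit of the example of Chen and Shepp [19], in which dependent centered Cauchy variables have a sum that is not centered.

## 5. CONCLUSIONS

We have determined the order of the least bias with which $k$ projections can hash the Laplacian kernel. We have also determined the exponent of the number of projections needed to estimate $\ell_1$ distances by a metric. In both problems the cost is exponential in $1/\varepsilon$, and Cauchy bits attain it. The sharp constant in Theorem 1 and the effect of choosing projections adaptively remain open.

## 6. REFERENCES

[1] A. Jiménez, B. Elizalde, and B. Raj, "Acoustic scene classification using discrete random hashing for Laplacian kernel machines," in *ICASSP*, 2018.

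[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *NIPS*, 2007.

[3] M. Raginsky and S. Lazebnik, "Locality-sensitive binary codes from shift-invariant kernels," in *NIPS*, 2009.

[4] P. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[5] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," in *SoCG*, 2004.

[6] A. Backurs, P. Indyk, and T. Wagner, "Space and time efficient kernel density estimation in high dimensions," in *NeurIPS*, 2019.

[7] B. Gorodissky and T. Wagner, "Locality sensitive hashing for p-exponential kernels with applications to density estimation," arXiv:2610.05174, 2026.

[8] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *STOC*, 2002.

[9] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, 2006.

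[10] R. Ostrovsky and Y. Rabani, "Polynomial-time approximation schemes for geometric min-sum median clustering," *J. ACM*, 2002.

[11] Y. Bartal and L.-A. Gottlieb, "Dimension reduction techniques for $\ell_p$ $(1\le p\le2)$, with applications," in *SoCG*, 2016.

[12] M. P. Casey, "Linear dimension reduction approximately preserving a function of the 1-norm," arXiv preprint, 2019.

[13] R. Wang and D. Woodruff, "Tight bounds for $\ell_p$ oblivious subspace embeddings," arXiv:1801.04414, 2018.

[14] Y. Li, D. Woodruff, and T. Yasuda, "Exponentially improved dimensionality reduction for $\ell_1$: Subspace embeddings and independence testing," arXiv:2104.12946, 2021.

[15] B. Brinkman and M. Charikar, "On the impossibility of dimension reduction in $\ell_1$," *J. ACM*, 2005.

[16] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *ITCS*, 2015.

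[17] J. Tropp, "An introduction to matrix concentration inequalities," arXiv:1501.01571, 2015.

[18] G. Kindler, N. Kirshner, and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," *Israel J. Math.*, 2018.

[19] R. Chen and L. Shepp, "On the sum of symmetric random variables," *Amer. Statist.*, 1983.

[20] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, "Lois stables et espaces $L^p$," *Ann. Inst. H. Poincaré B*, 1966.

[21] M. Kadec and A. Pełczyński, "Bases, lacunary sequences and complemented subspaces in the spaces $L_p$," *Studia Math.*, 1962.

[22] R. C. James, "Uniformly non-square Banach spaces," *Ann. of Math.*, 1964.

[23] H. Rosenthal, "On subspaces of $L^p$," *Ann. of Math.*, 1973.

[24] J. Zhang, A. May, T. Dao, and C. Ré, "Low-precision random Fourier features for memory-constrained kernel approximation," arXiv:1811.00155, 2018.

[25] V. Schellekens and L. Jacques, "Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines," arXiv:2004.06560, 2020.

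## APPENDIX

We write $e_i$ for the coordinate vectors and $a_i=Ae_i$ for the columns of $A$. The symbols $\zeta,\zeta_l$ denote independent $N(0,\pi/2)$ variables, so that $\mathbb E|\zeta|=1$. If $X$ is uniform on $[-D,D]^N$, the total variation distance between $X$ and $X+v$ is at most $\|v\|_1/(2D)$.

### A. Upper Bounds in Theorems 1 and 2

Differentiating (1) gives $\Phi'(s)=-\frac4{\pi^2}\log\coth(s/2)$. Hence

$$1-\Phi(s)=\frac4{\pi^2}\,s\,\psi(s),\qquad \psi(s)=\frac1s\int_0^s\log\coth\frac v2\,dv=\log\frac{2e}{s}+\chi(s). \tag{4}$$

The function $\psi$ is decreasing. The remainder $\chi(s)$ is the average of $\log(\frac v2\coth\frac v2)$ over $[0,s]$. It is therefore non-negative, increasing, and bounded on $(0,1]$.

**Theorem 1.** We may assume that $k$ is large. Let $\ell>1$ solve $\ell=\log(k\ell)$, so that $\ell\ge\log k$, and take $\gamma=\pi/(4k\ell)$. At distance $t$, the product of $k$ independent Cauchy bits has correlation $\Phi(\pi\gamma t)^k$. For $0<t\le\ell$, (4) gives

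$$y:=k\big(1-\Phi(\pi\gamma t)\big)=t+O\!\left(\frac{t(1+|\log t|)}{\ell}\right).$$

Also, $|(1-y/k)^k-e^{-y}|\le1/k$.

For $t\le1$ we have $|y-t|=O(1/\ell)$. For $1\le t\le\ell$ we have $y\ge t/2$, so $|e^{-y}-e^{-t}|\le e^{-t/2}|y-t|=O(1/\ell)$. For $t\ge\ell$, both kernels are non-negative and at most their values at $\ell$, which are $O(1/\ell)$. ∎

**Theorem 2(a).** Put $W=R^{2+1/\varepsilon}$ and $\pi\gamma=1/W$. A Cauchy bit changes sign at distance $t$ with probability

$$p(t)=\frac{2t}{\pi^2W}\,\psi(t/W).$$

By (4), $\psi(1/W)-\psi(R/W)\le\log R$ and $\psi(R/W)\ge(1+1/\varepsilon)\log R$. Therefore, on $[1,R]$, we have $p(t)\ge1/W$, and $p(t)/t$ varies by a factor of at most $1+\varepsilon/(1+\varepsilon)$.

Take $k=\lceil75\varepsilon^{-4}W\log(2/\delta)\rceil$ independent bits. By the Chernoff bound, their Hamming distance lies in $(1\pm\varepsilon^2/5)\,kp(t)$ with probability at least $1-\delta$. Since

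$$\Big(1+\frac{\varepsilon}{1+\varepsilon}\Big)\frac{1+\varepsilon^2/5}{1-\varepsilon^2/5}\le1+\varepsilon,$$

a fixed multiple of this distance satisfies (2). ∎

### B. Most Columns Are Dominated by a Small Sample

**Lemma 1.** *Let $A\in\mathbb R^{k\times N}$ and $0<\theta<1$. There are a set $S\subset\{1,\dots,N\}$ with $|S|\ge(1-\theta)N$ and a matrix $\Sigma\succeq0$ such that $a_ia_i^T\preceq(k/\theta)\Sigma$ for all $i\in S$. Moreover, if $n\ge8(k/\theta)\log(100k)$ and $i_1,\dots,i_n$ are independent uniform indices, each of the inequalities*

$$\sum_{l}a_{i_l}a_{i_l}^T\succeq\frac n2\Sigma,\qquad\sum_{l:\,i_l\in S}a_{i_l}a_{i_l}^T\preceq2n\Sigma \tag{5}$$

*holds with probability at least $0.99$.*

*Proof.* Put $\alpha=k/(\theta N)$. For $\tau>0$ and $\omega\in[0,1]^N$, let $B_\omega=\tau I+\sum_i\omega_ia_ia_i^T$. Maximize $\sum_i\omega_i$ over the non-empty compact set on which

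$$\omega_i\,a_i^TB_\omega^{-1}a_i\le\alpha\quad\text{for all }i.$$

Increasing one weight cannot violate any of the other constraints. At a maximizer, constraint $i$ is therefore tight whenever $\omega_i<1$. The left sides sum to at most $k$, so at most $\theta N$ weights are less than $1$.

The constraints are equivalent to $\omega_ia_ia_i^T\preceq\alpha B_\omega$. Let $\tau\to0$ along a sequence on which the maximizers converge, and call the limit $\omega$. Set

$$S=\{i:\omega_i=1\},\qquad\Sigma=\frac1N\sum_i\omega_ia_ia_i^T.$$

Then $|S|\ge(1-\theta)N$, and $\omega_ia_ia_i^T\preceq(k/\theta)\Sigma$ for every $i$.

We now use the matrix Chernoff inequality [17, Theorem 5.1.1]. For $n$ independent matrices $0\preceq X_l\preceq bI$ of order at most $k$ and mean $I$, it gives

$$\mathbb P\Big(\sum X_l\not\succeq\tfrac n2I\Big)\le ke^{-n/(8b)},\qquad\mathbb P\Big(\sum X_l\not\preceq2nI\Big)\le ke^{-n/(3b)}.$$

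Apply it on the range of $\Sigma$ to $X_l=\omega_{i_l}\Sigma^{-1/2}a_{i_l}a_{i_l}^T\Sigma^{-1/2}$, with $b=k/\theta$. Since $\mathbf 1_{i\in S}\le\omega_i\le1$, this proves (5). ∎

### C. Lower Bound in Theorem 1

Adding zero rows shows that $\beta(k,N)$ is non-increasing in $k$. It therefore suffices to treat large $k$ and $N\ge k^3$. Let $f=q\circ A$ have bias $\beta$. Set

$$\theta=\frac1{100},\qquad m=\lceil800k\log(100k)\rceil,\qquad\eta=k^{-1/5},\qquad T=\frac\eta m.$$

In this proof, $J$ is the least integer with $2^{-J}\le\eta T^2$. Then $2^J=O(k^{2.6}\log^2k)$. For large $k$ we thus have $J=O(\log k)$ and $2^J/N\le\eta$.

**Step 1: smoothing.** Consider the steps $z=\pm2^{-j}e_i$ with $1\le j\le J$ and $1\le i\le N$. Let $n_z$ be independent Poisson variables with means $\lambda_z=2^j/(2JN)$, and put $Z=\sum_zn_zz$. Then

$$\mathbb E\|Z\|_1\le1,\qquad\mathbb P(Z_i\ne0)\le2^J/N\le\eta.$$

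Let $\mathcal I=(i_1,\dots,i_m)$ be independent uniform indices, and put $Y=T\sum_l\zeta_le_{i_l}$, so that $\mathbb E\|Y\|_1\le\eta$. All these variables are independent of $(A,q)$. Given $(A,q,\mathcal I)$, define

$$g(x)=\mathbb E_{Z,\zeta}\,f(x+Z+Y),\qquad\sigma(x)=\max\{-1,\min\{1,6g(x)\}\}.$$

We claim that, for every $x$,

$$\mathbb P\big(\sigma(x)\ne f(x)\big)\le36(3\beta+6\eta). \tag{6}$$

Put $\kappa=\mathbb Ee^{-\|Z\|_1}$, which lies in $[1/e,1]$ by Jensen's inequality. For an independent copy $Z'$ of $Z$,

$$\mathbb E\big(\|Z\|_1+\|Z'\|_1-\|Z-Z'\|_1\big)\le2\sum_i\mathbb E|Z_i|\,\mathbb P(Z_i'\ne0)\le2\eta.$$

Let $V,V'$ be copies of $Z+Y$ that are independent given $\mathcal I$. Since $e^{-t}$ is $1$-Lipschitz on $[0,\infty)$,

$$\mathbb Ee^{-\|V-V'\|_1}\le\kappa^2+4\eta,\qquad\mathbb Ee^{-\|V\|_1}\ge\kappa-\eta.$$

Expanding the square and using the definition of the bias, we obtain

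$$\mathbb E\big(g(x)-\kappa f(x)\big)^2\le(\kappa^2+4\eta+\beta)-2\kappa(\kappa-\eta-\beta)+\kappa^2\le3\beta+6\eta.$$

If $|g(x)-\kappa f(x)|\le1/6$, then $f(x)g(x)\ge1/e-1/6>1/6$, and so $\sigma(x)=f(x)$. Markov's inequality proves (6).

**Step 2: a pointwise bound.** In Steps 2–4 we fix $(A,q,\mathcal I)$. The variables $(n_z-\lambda_z)/\sqrt{\lambda_z}$ are orthonormal. The Poisson identity $\mathbb E[nF(n)]=\lambda\,\mathbb EF(n+1)$ shows that their inner products with $f(x+Z+Y)$ are $\sqrt{\lambda_z}\,(g(x+z)-g(x))$. Bessel's inequality gives

$$\sum_z\lambda_z\big(g(x+z)-g(x)\big)^2\le1. \tag{7}$$

Take $S$ and $\Sigma$ from Lemma 1. For $0\le j\le J$, put

$$\Gamma_j(x)=\frac{2^j}{2N}\sum_{i\in S}\sum_\pm\big(\sigma(x\pm2^{-j}e_i)-\sigma(x)\big)^2.$$

By (7), $\sum_{j=1}^J\Gamma_j(x)\le36J$ at every point $x$.

**Step 3: comparing scales.** Let $X$ be uniform on $[-D,D]^N$, and put

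$$\mathcal E_j=\mathbb E_X\Gamma_j(X),\qquad b=\mathbb P_X\big(\sigma(X)\ne f(X)\big).$$

Below, $o(1)$ refers to $D\to\infty$ and is uniform in $(A,q,\mathcal I)$. For $s_-,s_0,s_+\in[-1,1]$,

$$(s_+-s_-)^2\le\big(1+\mathbf 1_{|s_0|<1}\big)\big[(s_+-s_0)^2+(s_--s_0)^2\big].$$

Indeed, the inequality always holds with a factor $2$. When $|s_0|=1$, the two differences on the right have the same sign, and a factor $1$ suffices.

Shift $X$ to the midpoint of each step in $\mathcal E_{j-1}$, and apply this inequality. We get

$$\mathcal E_{j-1}\le\mathcal E_j+\mathbb E_X\big[\mathbf 1_{|\sigma(X)|<1}\Gamma_j(X)\big]+o(1).$$

Since $|\sigma|<1$ implies $\sigma\ne f$, summing over $j$ and using Step 2 gives

$$\mathcal E_0\le\mathcal E_J+36Jb+o(1). \tag{8}$$

**Step 4: the finest scale.** Suppose that $\mathcal I$ satisfies the first inequality in (5). For every $i\in S$,

$$\sum_la_{i_l}a_{i_l}^T\succeq\frac m2\Sigma\succeq\frac{m\theta}{2k}\,a_ia_i^T\succeq a_ia_i^T.$$

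Thus $AY$ has the law of $T\zeta a_i$ plus an independent Gaussian vector. As $f$ depends only on $Ax$, we can write $g(x+ue_i)=\mathbb EF(u+T\zeta)$ for some function $F$ with $|F|\le1$. This is $(1/T)$-Lipschitz in $u$, because the derivative of the density of $T\zeta$ has $L_1$ norm $2/(\pi T)$. Consequently

$$\mathcal E_J\le36\cdot2^{-J}T^{-2}\le36\eta.$$

Replacing $\sigma$ by $f$ in $\mathcal E_0$ costs at most $8b+o(1)$, and adding the indices outside $S$ costs at most $4\theta$. By (8),

$$\frac1N\sum_{i=1}^N\mathbb E_X\big(f(X+e_i)-f(X)\big)^2\le4\theta+36\eta+(36J+8)b+o(1). \tag{9}$$

**Step 5: averaging.** For each $(A,q)$, inequality (9) holds with probability at least $0.99$ over $\mathcal I$, and its left side never exceeds $4$. The mean of the left side is at least $2-2/e-2\beta$. Average over $(A,q,\mathcal I)$, use (6), and let $D\to\infty$. This gives

$$2-\frac2e-2\beta\le0.08+36\eta+36(36J+8)(3\beta+6\eta).$$

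Since $J\eta\to0$ as $k\to\infty$, we conclude that $\beta\ge c/J$ for large $k$. As $J=O(\log k)$, the theorem follows. ∎

### D. Proposition 1 and Theorem 2(b)

**Proof of Proposition 1.** Set

$$u_0=\frac{\varepsilon^2}{2400r},\quad u_j=u_0r^{-j},\quad\theta=\frac{u_0}{100r},\quad m=\Big\lceil\frac{8k}\theta\log(100k)\Big\rceil,\quad T=\frac{\varepsilon}{200m}.$$

Then $m\le2\cdot10^6\,r^2\varepsilon^{-2}k\log(100k)$. Since $J>1/\varepsilon-3$, the hypothesis on $k$ gives

$$r^J\ge2000m. \tag{10}$$

*The distributions.* A *cloud* $\mathcal C(u,t)$ is a sum of independent steps $u\zeta e_i$, with $i$ uniform. The number of steps is Poisson with mean $t/u$. The total length of the steps has mean $t$ and variance at most $2tu$. A *mask* is a vector $T\sum_{l=1}^m\zeta_le_{i_l}$ with independent uniform indices. With all summands independent, we define:

- $\mu_s$ as the law of $\sum_{j=1}^J\mathcal C(u_j,1)$, with a mask added when $s\in\{1,2\}$;
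- $\nu$ as the law of $\sum_{j=0}^J\mathcal C(u_j,r)$.

*The norms.* The total step length of the clouds has variance at most $2u_0$ under each $\mu_s$, and at most $4ru_0$ under $\nu$. By Chebyshev's inequality, all $r+1$ totals are within $\varepsilon/2$ of their means, except with probability $24ru_0/\varepsilon^2=0.01$.

The mean number of cloud steps in each vector is at most $2r/u_J\le4800\,\varepsilon^{-2}r^{1/\varepsilon}$. The probability that some vector has two such steps in the same coordinate is at most $(r+1)(2r/u_J)^2/(2N)$. By the hypothesis on $N$, this is at most $0.01$.

By Markov's inequality, each of the two masks has norm at most $\varepsilon/2$, except with probability $0.01$. Under any coupling, the norm estimates in (3) therefore fail with probability at most $0.04$.

*Coupling the clouds.* Fix $A$, and take $S$ and $\Sigma$ from Lemma 1. The *light part* of a cloud consists of its steps with $i\in S$, and the *heavy part* of the remaining steps. By Poisson splitting, these parts are independent. Choose independently:

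- a light part $L_j$ of $\mathcal C(u_j,1)$, for $1\le j\le J$;
- a heavy part $H_{j,s}$ of $\mathcal C(u_j,1)$, for $1\le j\le J$ and $1\le s\le r$;
- a heavy part $H^*$ of $\mathcal C(u_0,r)$ and a light part $L^*$ of $\mathcal C(u_J,r)$.

With masks $Y_1,Y_2$ constructed below, and $Y_s=0$ for $s>2$, put

$$v_s=\sum_{j=1}^J(L_j+H_{j,s})+Y_s,\qquad w=H^*+\sum_{j=1}^J\Big(rL_j+\sum_{s=1}^rH_{j,s}\Big)+L^*.$$

The vector $rL_j$ is a light part of $\mathcal C(u_{j-1},r)$, and $\sum_sH_{j,s}$ is a heavy part of $\mathcal C(u_j,r)$. Thus $w$ contains exactly one light and one heavy part at each scale $0,\dots,J$, all independent. Hence $w\sim\nu$. Moreover,

$$w-\sum_sv_s=H^*+L^*-Y_1-Y_2. \tag{11}$$

The mean number of steps in $H^*$ is at most $\theta r/u_0=0.01$. So $H^*=0$ except with probability $0.01$.

*Coupling the masks.* Choose fresh indices $i_1,\dots,i_m$, to be used in both masks. Condition on them, and on the number and the indices of the steps of $L^*$. Then $G=AL^*$ is a centered Gaussian vector, with some covariance $\Sigma_L$. The image of a mask under $A$ is centered Gaussian with covariance $\Sigma_Y=\frac\pi2T^2\sum_la_{i_l}a_{i_l}^T$.

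By Markov's inequality, the cloud that defines $L^*$ has at most $n=\lceil100r/u_J\rceil$ steps, except with probability $0.01$. By (10), $m\le n\le101r/u_J$. Regard the indices of this cloud as an initial segment of an independent uniform sequence. Apply the second inequality of (5) to the first $n$ terms of that sequence, and the first inequality to the mask indices. Except with total probability $0.03$,

$$\Sigma_L\preceq\frac\pi2\,202\,r u_J\,\Sigma,\qquad4\Sigma_Y\succeq\frac\pi2\,2mT^2\,\Sigma=\frac\pi2\,\frac{\varepsilon^2}{20000m}\,\Sigma.$$

Since $ru_J=\varepsilon^2r^{-J}/2400$, (10) shows that $\Sigma_L\preceq4\Sigma_Y$ on this event.

When $\Sigma_L\preceq4\Sigma_Y$, take an independent $G'\sim N(0,\Sigma_Y-\Sigma_L/4)$. Both $G/2+G'$ and $G/2-G'$ have the law $N(0,\Sigma_Y)$. Sample the coefficients of the two masks from their Gaussian conditional laws given

$$AY_1=G/2+G',\qquad AY_2=G/2-G'.$$

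Then $AY_1+AY_2=AL^*$. When $\Sigma_L\not\preceq4\Sigma_Y$, sample the coefficients independently.

In both cases, given the indices, the coefficients of each single mask are independent $N(0,\pi/2)$ variables. The masks are also independent of all $L_j$ and $H_{j,s}$. Hence $v_s\sim\mu_s$ for every $s$.

By (11), $\sum_sAv_s=Aw$ except with probability $0.04$. Together with the norm estimates, (3) holds with probability at least $0.92$. ∎

**Proof of Theorem 2(b).** Suppose that an accurate sketch exists with $k$ as in Proposition 1. We say that it *errs* on a pair if the distance lies in $[1,R]$ and (2) fails. Put $\lambda=1/(J-\varepsilon)$. Let $X$ be uniform on $[-D,D]^N$ and independent of everything else, where $D$ is so large that

$$\frac{r\lambda}{2D}\sum_s\mathbb E\|v_s\|_1\le0.1.$$

The distributions $\mu_s$ and $\nu$ do not depend on the sketch. The probabilities of an error on the $r+1$ pairs $(X,X+\lambda v_s)$ and $(X,X+\lambda w)$ therefore sum to at most $(r+1)\delta\le3/4$. Fix a realization $(A,\rho)$ for which this sum is at most $3/4$, and use the coupling of Proposition 1 for this $A$.

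Put $X_s=X+\lambda(v_1+\dots+v_s)$ and $X_0=X$. Replacing each pair $(X,X+\lambda v_s)$ by $(X_{s-1},X_s)$ increases the sum of the error probabilities by at most $0.1$, by the choice of $D$. With probability at least $0.05$, therefore, (3) holds and the sketch errs neither on these $r$ pairs nor on $(X,X+\lambda w)$.

On this event all $r+1$ distances lie in $[1,R]$. They are at least $\lambda(J-\varepsilon)=1$, and they are at most

$$r\,\frac{J+1+\varepsilon}{J-\varepsilon}\le r(1+2\varepsilon)\le R.$$

Moreover, $AX_r=A(X+\lambda w)$. The triangle inequality for $\rho$ and (2) give $\|w\|_1\le(1+\varepsilon)\sum_s\|v_s\|_1$. Hence

$$r(J+1)-\varepsilon\le(1+\varepsilon)\,r\,(J+\varepsilon).$$

Dividing by $r$ and using $J\le1/\varepsilon-2$, we obtain $1-\varepsilon/r\le1-\varepsilon+\varepsilon^2$. This is false for $r\ge2$ and $\varepsilon\le1/10$. ∎

### E. Theorem 3

Changing a norm by a factor of at most $1+\eta$ changes its kernel by at most $\eta$. Every finite-dimensional subspace of $L_1$ embeds linearly into some $\ell_1^N$ with distortion $1+\eta$, by approximation with simple functions. Theorem 1 therefore gives $\beta_{\mathcal X}(k)\le C/\log k$ for every $\mathcal X$.

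If $\mathcal X$ is not reflexive, it contains a subspace isomorphic to $\ell_1$ [21]. It then contains subspaces $(1+\eta)$-isomorphic to $\ell_1$ for every $\eta>0$ [22]. Theorem 1 gives $\beta_{\mathcal X}(k)\ge c/\log k$.

If $\mathcal X$ is reflexive, Rosenthal's theorem [23] provides $p\in(1,2]$, a positive probability density $\varphi$ on $[0,1]$ and $B>0$ such that

$$\int|x|^p\varphi^{1-p}\le B\|x\|^p\qquad\text{for all }x\in\mathcal X.$$

On a finite-dimensional subspace, fix representatives of a basis, so that evaluation at a point is linear. Draw $\xi$ with density $\varphi$, and put $\Lambda(x)=x(\xi)/\varphi(\xi)$. Then $\mathbb E|\Lambda(x)|=\|x\|$ and $\mathbb E|\Lambda(x)|^p\le B\|x\|^p$.

Take independent copies $\Lambda_1,\dots,\Lambda_k$. Let $\tau_1,\dots,\tau_k:\mathbb R\to\{\pm1\}$ change sign at the points of independent Poisson processes of rate $1/(2k)$. The hash $\prod_l\tau_l(\Lambda_l(x))$ uses $k$ projections. At a difference $v$ of norm $t$, its correlation is

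$$\Psi(v)=\big(\mathbb Ee^{-|\Lambda(v)|/k}\big)^k.$$

By Jensen's inequality and the bound $e^{-y}\le1-y+y^p$ for $y\ge0$,

$$e^{-t}\le\Psi(v)\le\exp\big(-t+Bt^pk^{1-p}\big).$$

Let $t_0=k(2B)^{-1/(p-1)}$. For $t\le t_0$, the error is at most $Bt^pe^{-t/2}k^{1-p}=O(k^{1-p})$. For $t\ge t_0$, it is at most $e^{-t_0/2}$, because $\Psi$ is non-increasing along rays. Thus $\beta_{\mathcal X}(k)=O(k^{1-p})$. ∎
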